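\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,array,enumitem,float}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Wcal}{\mathcal W}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\sy}{\mathrm s}

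\title{Full-Data Neighborhood Smoothing for Graphons:\\
Central Limit Theorems and Edge-Wise Confidence Intervals\\
after Arbitrary Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study edge-wise inference when the neighborhoods of a network smoother are
selected from the same edges that are then averaged. Within nearly sharp size
limits, the usual Gaussian approximation holds for \emph{every} selection
algorithm. It requires no sample splitting, leave-one-out deletion, stability
condition, or widening of the intervals.

For one-sided averages over $h$ of the $n$ vertices, the worst-case
Berry--Esseen error has exact order $h^{-1/2}+\{h\log(en/h)/n\}^{1/2}$.
Symmetrized averages are asymptotically normal when the neighborhood sizes, and
the number of neighborhoods containing any one vertex, are $o(n/\log^4n)$. For
two-sided averages the corresponding bound is $o(\sqrt n/\log^2n)$. Both bounds
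are sharp up to logarithmic factors. They follow from a general central limit
theorem for data-selected linear maps, governed by metric entropy in the
operator norm. As an application, we obtain asymptotically exact confidence
intervals from the original estimator of Zhang, Levina and Zhu, at its published
bandwidth or at cross-validated bandwidths, without a two-hop identifiability
assumption.
\end{abstract}

\section{Introduction}

In a graphon model, vertices $i$ and $j$ are joined with probability
$P_{ij}=f(\xi_i,\xi_j)$, where the positions $\xi_i$ are hidden. Many estimators
of $P$ first decide which vertices are alike and then average the corresponding
entries of the adjacency matrix $A$. Examples are network histograms
\citep{olhede2014}, sorting and smoothing \citep{chan2014}, block least squares
\citep{gao2015}, and the neighborhood smoother of \citet{zhang2017} (ZLZ). In
each case, one graph is used for both steps. This creates no difficulty in
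defining an estimate, but it removes the independence on which its standard
error would ordinarily rest.

\citet{aalipur2026} restore independence by deleting vertex $j$ before choosing
the neighbors of $i$. They prove a Berry--Esseen bound for the resulting
one-sided average and, under two-hop identifiability, derive Gaussian intervals
for $P_{ij}$. They point out that their argument does not reach the full-data
smoother, the symmetrized estimator, data-selected neighborhood sizes, or targets
selected from $A$. Other treatments of selection in networks divide the
information in the edges between the two steps \citep{ancell2025}, or enlarge the
intervals so that they hold for all candidate groups \citep{auerbach2026}, in the
spirit of \citet{berk2013}.

Our objective is to determine when any such protection is needed. We allow the
neighborhoods to be an arbitrary function of the graph and ask whether the
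interval that ignores selection is nevertheless correct. The answer involves two
observable counts: the \emph{size} of a neighborhood, and the \emph{load} of a
vertex, which is the number of neighborhoods containing it.

For one-sided averages, the question is close to projection pursuit.
\citet{bickel2018} show that all sufficiently sparse projections of a Gaussian
sample look Gaussian, and related counting arguments appear in adaptive data
analysis \citep{dwork2015,russo2020}. Our one-sided upper bound uses this idea.
Symmetrized averages are harder. The neighborhood of $j$ may encode the edges at
$j$ that are averaged over the neighborhood of $i$, and conversely, so all $n$
neighborhoods must be controlled together. There are roughly
$\exp\{nh\log(n/h)\}$ systems of neighborhoods of size $h$, while a system of
disjoint groups involves only about $n^2/h$ distinct sums. Direct counting is
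therefore ineffective beyond $h\approx\sqrt{n/\log n}$, which already excludes
the ZLZ choice $h\asymp\sqrt{n\log n}$.

The paper makes three contributions.
\begin{enumerate}[leftmargin=2em]
\item \textbf{A central limit theorem for selected linear maps.}
We show that a corrected empirical characteristic function of $L\eps$, for a
noise vector $\eps$, has sub-Gaussian increments in the operator norm of $L$.
The coordinates of $L\eps$ are consequently Gaussian in empirical distribution,
uniformly over classes of small operator-norm entropy
(Theorem~\ref{thm:abstract}). \citet{krahmer2014} use operator-norm chaining to
control the sum of squares $\|L\eps\|_2^2$. Our result controls the whole
distribution, and the coordinates may be strongly dependent.

\item \textbf{The range in which selection can be ignored.}
We find the exact order of the worst-case one-sided approximation error
(Theorem~\ref{thm:be}). Our main result, Theorem~\ref{thm:main}, gives normality
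of symmetrized and two-sided smoothers simultaneously over all admissible
weights and all groups of target vertices. Explicit rules show that its
conditions are sharp up to logarithms (Proposition~\ref{prop:sharp}).

\item \textbf{Inference with the original ZLZ estimator.}
We prove that ordinary Wald intervals cover $P_{ij}$ with asymptotically correct
probability, including after row-specific tuning (Theorem~\ref{thm:zlz}). The
bias analysis needs no two-hop identifiability assumption, because a local form
of that property holds automatically at almost every position where the
connection profile has nonzero derivative.
\end{enumerate}

\begin{table}[H]
\centering\small
\caption{Guarantees for leave-one-out smoothing and for full-data smoothing.
Here $H$ bounds the sizes and loads.}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.22\linewidth}
>{\raggedright\arraybackslash}p{0.31\linewidth}
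>{\raggedright\arraybackslash}p{0.37\linewidth}}
\toprule
 & \citet{aalipur2026} & This paper\\
\midrule
Selection & Vertex $j$ deleted; size fixed & Any use of the full graph; sizes may be data-driven\\
One-sided average & Error $O(h^{-1/2})$ & Worst-case error of exact order $h^{-1/2}+\sqrt{h\log(en/h)/n}$\\
Symmetrized average & No limit law & Normal if $H=o(n/\log^4n)$\\
Two-sided average & Not considered & Normal if $H=o(\sqrt n/\log^2n)$\\
Centering at $P_{ij}$ & Two-hop identifiability & No two-hop condition\\
\bottomrule
\end{tabular}
\end{table}

Several classical devices enter the proofs. The product form of the
characteristic function is due to \citet{mcleish1974}, and decoupling by random
selectors is standard \citep[Section~6.1]{vershynin2018}. The entropy bound uses
Maurey's sampling method \citep{pisier1981}, in a form close to the matrix
sparsification of \citet{achlioptas2007}.

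\section{Model and inferential procedure}

\subsection{Graphon model and assumptions}

Let $P$ be a symmetric $n\times n$ matrix with entries in $[0,1]$ and zero
diagonal. Given $P$, the entries $A_{ij}$, $i<j$, are independent
$\operatorname{Bernoulli}(P_{ij})$ variables, and $A$ is symmetric with zero
diagonal. Put
\[
E:=A-P,\qquad \Sigma_{kl}:=P_{kl}(1-P_{kl}).
\]
In the \emph{graphon model}, $P_{ij}=f(\xi_i,\xi_j)$ for $i\ne j$, where $f$ is
symmetric and measurable and the $\xi_i$ are independent and uniform on $[0,1]$.

\begin{assumption}[Nondegenerate edge variances]\label{as:var}
There is $v>0$ such that $\Sigma_{kl}\ge v$ for all $k\ne l$.
\end{assumption}

This is the only condition on $P$ in our normal approximations. Regularity is
used only to control bias in Section~\ref{sec:zlz}. Write $f_u:=f(u,\cdot)$.

\begin{assumption}[Blockwise regularity]\label{as:reg}
The graphon does not depend on $n$. Apart from finitely many points, $[0,1]$ is
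a union $I$ of finitely many disjoint open intervals, called blocks. For a
constant $\Lambda$, we have $|f(u,x)-f(u',x)|\le\Lambda|u-u'|$ for all $x$
whenever $u,u'$ share a block. Each block is of one of two types.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Varying block.} The map $u\mapsto f_u\in L^2[0,1]$ has a nonzero
derivative at almost every point of the block.
\item \textbf{Constant block.} All its points have the same profile, which is at
positive $L^2$ distance from the set of profiles in the other blocks.
\end{enumerate}
\end{assumption}

Lipschitz maps into $L^2$ are differentiable almost everywhere. Hence the
regularity and separation conditions of \citet{aalipur2026} imply
Assumption~\ref{as:reg}. Our varying blocks need not be bi-Lipschitz, injective,
or separated from one another.

\subsection{Full-data smoothing for edge-wise inference}

A \emph{smoothing matrix} is a nonnegative $n\times n$ matrix $S$ with zero
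diagonal and unit row sums. It defines one-sided, symmetrized, and two-sided
estimators
\[
\widehat P^{(1)}:=SA,\qquad
\widehat P^{(\sy)}:=\tfrac12(SA+AS^\top),\qquad
\widehat P^{(2)}:=SAS^\top .
\]
For $\star\in\{1,\sy,2\}$, the \emph{selected mean} $\bar P^{(\star)}$ is the
same expression with $P$ in place of $A$. Define
\[
V^{(1)}_{ij}:=\sum_kS_{ik}^2\Sigma_{kj},\qquad
V^{(\sy)}_{ij}:=\frac{V^{(1)}_{ij}+V^{(1)}_{ji}}4,\qquad
V^{(2)}_{ij}:=\sum_{k,l}S_{ik}^2S_{jl}^2\Sigma_{kl}.
\]
For $i\ne j$, these would be the variances if $S$ were fixed in advance, except
that $V^{(2)}_{ij}$ ignores overlap between rows $i$ and $j$ of $S$. The
standardized errors are
\[
T^{(\star)}_{ij}:=\frac{\widehat P^{(\star)}_{ij}-\bar P^{(\star)}_{ij}}
{\{V^{(\star)}_{ij}\}^{1/2}}.
\]

A \emph{rule} chooses $S$ as an arbitrary, possibly randomized, function of $A$.
A \emph{neighborhood rule} has $S_{ik}=\one\{k\in\Ncal_i\}/|\Ncal_i|$ for
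nonempty sets $\Ncal_i\subseteq[n]\setminus\{i\}$. In the graphon model, a rule
is \emph{equivariant} if the joint law of $(\xi,A,S)$ is unchanged by relabeling
the vertices. Every algorithm becomes equivariant when it is run on a uniformly
relabeled graph and the labels are then restored.

\begin{definition}[Size, load, and admissibility]
The size of row $i$ and the load of vertex $k$ are
\[
h_i:=\Bigl\lfloor\Bigl(\sum_kS_{ik}^2\Bigr)^{-1}\Bigr\rfloor,
\qquad
\ell_k:=\sum_ih_iS_{ik}.
\]
Vertex $i$ is \emph{$(H,\eta)$-admissible} if $h_i\le H$,
$\max_k\sqrt{h_i}\,S_{ik}\le\eta$, and $\ell_k\le H$ for every $k$ with
$S_{ik}>0$.
\end{definition}

For a neighborhood rule, $h_i=|\Ncal_i|$ and $\ell_k=|\{i:k\in\Ncal_i\}|$, and
the second requirement reads $|\Ncal_i|\ge\eta^{-2}$. Admissibility can be read
off the fitted matrix $S$, without knowing how it was produced.

\subsection{Notation and conventions}

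We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms,
$\circ$ for the entrywise product, $\mathbf e_k$ for a coordinate vector, and
$\ii=\sqrt{-1}$. The standard normal distribution function is $\Phi$, and
$z_p=\Phi^{-1}(p)$. For a set $\Lcal$ of matrices, $\mathcal C(\Lcal,u)$ is the
least number of closed operator-norm balls of radius $u$, with arbitrary
centers, that cover $\Lcal$. Its entropy integral is
\[
\Gamma(\Lcal):=\int_0^\infty\sqrt{\log\mathcal C(\Lcal\cup\{0\},u)}\,du .
\]
The values of positive constants $C,c$ may differ between occurrences. A
statistic with zero denominator is set to zero.

\section{Decoupling, complexity, and uniform normality}
\label{sec:abstract}

\subsection{Linear maps selected from the noise}

This subsection does not involve graphs. Let $\eps_1,\dots,\eps_N$ be
independent and centered, with $|\eps_e|\le1$. For $L\in\R^{m\times N}$, define
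\[
X(L):=\frac1m\sum_{r=1}^m\prod_{e=1}^N(1+\ii L_{re}\eps_e).
\]
For fixed $L$, its mean is exactly one. When the entries of $L$ are small, the
$r$th product is close to
$\exp\{\ii(L\eps)_r+\frac12\sum_eL_{re}^2\eps_e^2\}$.

\begin{proposition}[Operator-norm increments]\label{prop:incr}
Suppose all rows of $L$ and $L'$ have Euclidean norm at most $\kappa$. Let $Y$
be the real or imaginary part of $X(L)-X(L')$. Then, for all $\lambda\in\R$,
\begin{equation}\label{eq:incr}
\EE e^{\lambda Y}\le
\exp\Bigl\{\frac{2\lambda^2e^{4\kappa^2}\|L-L'\|^2}{m}\Bigr\}.
\end{equation}
For any deterministic set $\Lcal$ of such matrices and a universal constant $C$,
\begin{equation}\label{eq:dudley}
\EE\sup_{L\in\Lcal}|X(L)-1|\le Ce^{2\kappa^2}\frac{\Gamma(\Lcal)}{\sqrt m}.
\end{equation}
\end{proposition}

The bound \eqref{eq:incr} does not involve $\|L\|$ or $\|L'\|$, although $X$ is
nonlinear. This matters because overlapping neighborhoods make these norms
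large.

\begin{theorem}[Central limit theorem after arbitrary selection]
\label{thm:abstract}
Let $m$, $N$, the law of $\eps$, and a deterministic class $\Lcal_n$ depend on
$n$. Suppose that the matrices in $\Lcal_n$ have row norms bounded by a constant
$\kappa$ and entries bounded in absolute value by $\eta_n\to0$, and that
\[
\Gamma(\Lcal_n)=o(\sqrt m).
\]
Let $\widehat L\in\Lcal_n$ and $\Rcal\subseteq[m]$ be any measurable functions
of $\eps$ such that the rows of $\widehat L$ outside $\Rcal$ vanish and
\begin{equation}\label{eq:qv}
\frac1m\sum_{r\in\Rcal}\Bigl|\sum_e\widehat L_{re}^2\eps_e^2-1\Bigr|
\xrightarrow{\PP}0 .
\end{equation}
Then
\[
\sup_{x\in\R}\Bigl|\frac1m\sum_{r\in\Rcal}
\bigl[\one\{(\widehat L\eps)_r\le x\}-\Phi(x)\bigr]\Bigr|\xrightarrow{\PP}0 .
\]
\end{theorem}

\subsection{Complexity of neighborhood systems}

For $1\le H\le n$, let $\Wcal(H)$ consist of the nonnegative $n\times n$
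matrices $W$ whose row sums $\rho_i$ satisfy
\[
\rho_i^2\in\{0,1,\dots,\lfloor H\rfloor\}\quad\text{for all }i,
\qquad
\sum_i\rho_iW_{ik}\le H\quad\text{for all }k.
\]
Multiplying each admissible row of a smoothing matrix by $\sqrt{h_i}$, and
setting the other rows to zero, gives a member of $\Wcal(H)$.

\begin{proposition}[Entropy under size and load bounds]\label{prop:entropy}
Every $W\in\Wcal(H)$ has $\|W\|\le\sqrt H$. For $n\ge3$ and a universal
constant $C$,
\[
\Gamma(\Wcal(H))\le C\sqrt{nH}\,\log^2n .
\]
\end{proposition}

The reason is that a few sampled members of each neighborhood describe $W$
coarsely in operator norm. Further members lengthen the description, but their
effect on the operator norm decreases at the matching rate.

\section{Distributional bounds and edge-wise inference}
\label{sec:main}

\subsection{One-sided averages}

\begin{theorem}[Sharp Berry--Esseen bound for arbitrary neighborhoods]
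\label{thm:be}
In the graphon model under Assumption~\ref{as:var}, every equivariant
neighborhood rule with $2\le\underline h\le|\Ncal_i|\le h\le n/2$ satisfies
\begin{equation}\label{eq:be}
\sup_x\bigl|\PP(T^{(1)}_{12}\le x)-\Phi(x)\bigr|
\le C\Bigl\{\frac1{\sqrt{v\underline h}}+\sqrt{\frac{h\log(en/h)}n}\Bigr\}.
\end{equation}
Conversely, let $f\equiv1/2$, let $n$ be sufficiently large, and let
$2\le h\le c_0n$. For some equivariant rule with $|\Ncal_i|=h$, the left side of
\eqref{eq:be} is at least $c\{h^{-1/2}+\sqrt{h\log(en/h)/n}\}$. The constants
$C,c,c_0>0$ are universal.
\end{theorem}

Thus the leave-one-out rate $h^{-1/2}$ holds without any deletion when
$h\le\sqrt{n/\log n}$, and normality persists for all diverging $h=o(n)$. The
bound also permits $v$ to decrease with $n$, so it applies to sparse graphs. In
the rest of the paper, $v$ is fixed.

\subsection{Symmetrized and two-sided averages}

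For given $(H_n,\eta_n)$, define
\[
\Delta_n^{(\star)}:=\sup_{S,J_1,J_2}\ \sup_{x\in\R}
\biggl|\frac1{n^2}\sum_{\substack{i\in J_1,\ j\in J_2\\ i\ne j}}
\bigl[\one\{T^{(\star)}_{ij}\le x\}-\Phi(x)\bigr]\biggr|.
\]
The first supremum runs over all smoothing matrices $S$ and all sets $J_1,J_2$
of vertices that are $(H_n,\eta_n)$-admissible for $S$.

\begin{theorem}[Normality uniformly over smoothers]\label{thm:main}
Suppose that one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item $\star\in\{1,\sy\}$, $\eta_n\to0$, and $H_n=o(n/\log^4n)$.
\item $\star=2$, $\eta_n^2\log n\to0$, and $H_n=o(\sqrt n/\log^2n)$.
\end{enumerate}
Then $\EE\Delta_n^{(\star)}\to0$, uniformly over deterministic matrices $P$
satisfying Assumption~\ref{as:var}. In particular, in the graphon model under
that assumption,
\[
T^{(\star)}_{12}\xrightarrow{d}N(0,1)
\]
for every equivariant rule under which vertex $1$ is admissible with probability
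tending to one.
\end{theorem}

\begin{remark}[Data-selected targets]
The supremum is inside the expectation, so $J_1$ and $J_2$ may also be chosen
after inspecting the graph. They could be two estimated communities, for
example. If each contains a fixed positive fraction of the vertices, the realized
proportion of their pairs with $|T^{(\star)}_{ij}|\le z_{1-\alpha/2}$ converges
in probability to $1-\alpha$.
\end{remark}

\begin{proposition}[Sharpness of the load and size conditions]\label{prop:sharp}
Let $f\equiv1/2$, and let $h\to\infty$ be integers with $h=o(n)$.
\begin{enumerate}[label=(\roman*)]
\item For each fixed integer $K\ge1$, there is an equivariant neighborhood rule
with sizes at most $h$, with $h_1\to\infty$ in probability, and with
$\PP(\max_k\ell_k\le2n/K)\to1$, such that $T^{(\sy)}_{12}$ converges in law to
the mixture
\[
(1-K^{-1})\,N(0,1)+K^{-1}N(0,3/2).
\]
\item If $h/\sqrt n\to\infty$, there is an equivariant neighborhood rule with
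all sizes and loads in $[h-1,2h]$ such that
$\liminf_n\PP(T^{(2)}_{12}>x)\ge1/32$ for every $x\in\R$.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:be} has no load condition. Part (i) shows that symmetrization
makes one necessary, however slowly the neighborhoods grow.

\subsection{Gaussian confidence intervals}

For a neighborhood rule and $\star\in\{1,\sy\}$, put
\[
\widehat V^{(1)}_{ij}:=\frac{\widehat P^{(1)}_{ij}(1-\widehat P^{(1)}_{ij})}{h_i},
\qquad
\widehat V^{(\sy)}_{ij}:=\frac{\widehat V^{(1)}_{ij}+\widehat V^{(1)}_{ji}}4,
\]
and define the Wald interval
\[
\mathrm{CI}^{(\star)}_{ij}:=\Bigl[\widehat P^{(\star)}_{ij}\pm
z_{1-\alpha/2}\{\widehat V^{(\star)}_{ij}\}^{1/2}\Bigr],
\qquad \alpha\in(0,1).
\]

\begin{corollary}[Coverage without a selection adjustment]\label{cor:ci}
Consider an equivariant neighborhood rule in the graphon model under
Assumption~\ref{as:var}. Suppose vertex $1$ is admissible with probability
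tending to one, for sequences as in Theorem~\ref{thm:main}(i). When $\star=1$,
one may assume instead that all sizes lie between deterministic bounds
$\underline h_n\to\infty$ and $\bar h_n=o(n)$. Then
\[
\liminf_n\PP\bigl(\bar P^{(\star)}_{12}\in\mathrm{CI}^{(\star)}_{12}\bigr)
\ge1-\alpha .
\]
If, in addition,
\begin{equation}\label{eq:bias}
\sqrt{h_1}\,(\bar P^{(1)}_{12}-P_{12})\xrightarrow{\PP}0,
\qquad
\frac1{h_1}\sum_{k\in\Ncal_1}(P_{k2}-P_{12})^2\xrightarrow{\PP}0,
\end{equation}
then
\begin{equation}\label{eq:wald}
\frac{\widehat P^{(\star)}_{12}-P_{12}}{\{\widehat V^{(\star)}_{12}\}^{1/2}}
\xrightarrow{d}N(0,1),
\qquad
\PP\bigl(P_{12}\in\mathrm{CI}^{(\star)}_{12}\bigr)\to1-\alpha .
\end{equation}
\end{corollary}

For a new neighborhood algorithm, it is therefore enough to check admissibility
and prove a bias bound. Its dependence on the averaged edges needs no separate
analysis.

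\section{Classical ZLZ smoothing and neighborhood-size tuning}
\label{sec:zlz}

Let $M=A^2/n$ and $G(u,w)=\langle f_u,f_w\rangle_{L^2}$. The ZLZ distance and its
population counterpart are
\[
d(i,k):=\max_{l\ne i,k}|M_{il}-M_{kl}|,\qquad
D_2(u,u'):=\sup_{w\in I}|G(u,w)-G(u',w)|.
\]
Write $d_{i,(h)}$ for the $h$th smallest of the values $d(i,k)$, $k\ne i$.
\citet{aalipur2026} assume that $D_2$ controls the distance between profiles
with a uniform constant, and ask whether this can be verified from one network.
For coverage at a fixed graphon, the following automatic property suffices.

\begin{proposition}[Two-hop identifiability almost everywhere]\label{prop:ae}
Under Assumption~\ref{as:reg}, for almost every $u\in I$ there is $C_u<\infty$
such that
\begin{equation}\label{eq:ae1}
\sup_{x\in I}|f(u',x)-f(u,x)|\le C_uD_2(u,u')\qquad\text{for all }u'\in I.
\end{equation}
For almost every $u$ in a varying block, $C_u$ can be chosen so that also
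\begin{equation}\label{eq:ae2}
\operatorname{Leb}\{u'\in I:D_2(u,u')\le r\}\le C_ur\qquad\text{for all }r>0.
\end{equation}
\end{proposition}

\begin{theorem}[Edge-wise inference with the full-data ZLZ smoother]
\label{thm:zlz}
Suppose Assumptions~\ref{as:var} and~\ref{as:reg} hold. Let
$\underline h_n\to\infty$ and $\bar h_n=o(n^{2/3})$ be positive integers.
Consider any equivariant neighborhood rule such that, for all $i$,
\[
|\Ncal_i|\ge\underline h_n,\qquad
\Ncal_i\subseteq\{k\ne i:d(i,k)\le d_{i,(\bar h_n)}\}.
\]
\begin{enumerate}[label=(\roman*)]
\item If all blocks are varying, then \eqref{eq:wald} holds for $\star=1$ and
$\star=\sy$.
\item If constant blocks are present, suppose also that $|\Ncal_i|\le\bar h_n$.
Then \eqref{eq:wald} holds for $\star=1$. It holds for $\star=\sy$ provided
$\PP(\max_k\ell_k\le H_n)\to1$ for some $H_n=o(n/\log^4n)$.
\end{enumerate}
\end{theorem}

Part (i) includes the estimator exactly as defined by \citet{zhang2017}, which
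is symmetrized, retains ties, and has $\bar h_n\asymp\sqrt{n\log n}$. It applies
to the graphons $0.5+0.25\sin(4\pi ux)$ and $0.5+0.3\sin(\pi u)\sin(\pi x)$,
which \citet{aalipur2026} use as stress tests outside their theory.

\begin{remark}[Data-driven neighborhood sizes]
The theorem allows $\Ncal_i$ to consist of the $\widehat h_i$ nearest vertices,
with ties broken at random, for any equivariant selector
$\widehat h_i\in[\underline h_n,\bar h_n]$. One such selector is the
row-specific cross-validation rule of \citet[Section~5]{aalipur2026} on a grid in
this range. There is no restriction on the number of grid points.
\end{remark}

\section{Discussion and extensions}

An arbitrary rule can distort any one smoothed entry. Within the limits of
Theorem~\ref{thm:main}, however, it cannot change the empirical distribution of
the standardized errors, because each neighborhood serves $n-1$ targets.
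Exchangeability transfers this statement to every prespecified pair.

\subsection{Computational cost}

Full-data ZLZ smoothing gives all intervals in $O(n^3)$ operations. The direct
implementation of leave-one-out smoothing described by \citet{aalipur2026} takes
$O(n^4)$. Computing the sizes and loads takes $O(n^2)$.

\subsection{Limitations}

As in the leave-one-out theory, coverage of $P_{12}$ averages over the latent
positions and is not simultaneous. Theorem~\ref{thm:zlz} concerns a fixed
graphon and is not uniform over a Lipschitz ball. On constant blocks, the load
condition for the symmetrized ZLZ estimator is observable, but we have not proved
that it always holds. Our neighborhoods are shared across targets, so the tuning
result concerns the full-data smoother and not its leave-one-out version.

\subsection{Future work}

Theorem~\ref{thm:main} leaves logarithmic gaps and gives no rate of convergence.
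It would be useful to know whether $H_n=o(n)$ suffices in part (i), and whether
that part extends to sparse graphs.

\appendix

\section{Proofs of the uniform approximation results}

\begin{proof}[Proof of Proposition~\ref{prop:incr}]
Put $D=L-L'$ and $L^\tau=L'+\tau D$ for $\tau\in[0,1]$. By convexity, the rows
of $L^\tau$ have norm at most $\kappa$. Differentiation gives
\[
\frac{d}{d\tau}X(L^\tau)=\frac{\ii}m\sum_r\sum_eD_{re}\eps_e
\prod_{e'\ne e}(1+\ii L^\tau_{re'}\eps_{e'}).
\]
Let $\beta_1,\dots,\beta_N$ be independent $\operatorname{Bernoulli}(1/2)$
variables, independent of $\eps$, and set
\[
F_r:=\prod_e(1+2\ii\beta_eL^\tau_{re}\eps_e).
\]
Averaging over $\beta$ one factor at a time yields
\[
\EE_\beta[2(1-\beta_e)F_r]=\prod_{e'\ne e}(1+\ii L^\tau_{re'}\eps_{e'}).
\]
Taking $\tau$ uniform on $[0,1]$, we obtain the exact identity
\begin{equation}\label{eq:decouple}
X(L)-X(L')=\EE_{\tau,\beta}\Bigl[\frac{2\ii}m
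\sum_{e:\,\beta_e=0}\eps_e\,(D^\top F)_e\Bigr].
\end{equation}

Fix $\tau$ and $\beta$. The vector $F$ depends only on
$(\eps_e:\beta_e=1)$. Since $|1+2\ii y|\le e^{2y^2}$ for real $y$, we have
$|F_r|\le e^{2\kappa^2}$. Conditional on $(\eps_e:\beta_e=1)$, the real or
imaginary part of the bracket in \eqref{eq:decouple} is thus a linear form in
independent centered variables bounded by one. Its coefficient vector has
Euclidean norm at most
\[
\frac2m\|D\|\,\|F\|_2\le\frac{2e^{2\kappa^2}\|D\|}{\sqrt m}=:\sigma .
\]
Hoeffding's lemma bounds its moment generating function by
$e^{\lambda^2\sigma^2/2}$. Jensen's inequality, applied to the average over
$(\tau,\beta)$, gives \eqref{eq:incr}.

Dudley's inequality bounds the expected supremum of the increments of a process
with sub-Gaussian increments by a universal multiple of its entropy integral
\citep[Section~8.1]{vershynin2018}. Apply it to the real and imaginary parts of
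the continuous process $X$ on $\Lcal\cup\{0\}$. Since $X(0)=1$, this proves
\eqref{eq:dudley}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
Fix $t\in\R$. Applying \eqref{eq:dudley} to $t\Lcal_n$ shows that
$X(t\widehat L)\to1$ in probability. Write $Y_r=(\widehat L\eps)_r$ and
$Q_r=\sum_e\widehat L_{re}^2\eps_e^2\le\kappa^2$. For $|y|\le1/2$, we have
$\log(1+\ii y)=\ii y+y^2/2+O(|y|^3)$. Therefore, for large $n$,
\[
\Bigl|\prod_e(1+\ii t\widehat L_{re}\eps_e)-e^{\ii tY_r+t^2/2}\Bigr|
\le C_{t,\kappa}\bigl(|Q_r-1|+\eta_n\bigr).
\]
The product equals one when $r\notin\Rcal$. By \eqref{eq:qv}, it follows that
\[
\frac1m\sum_{r\in\Rcal}\bigl(e^{\ii tY_r}-e^{-t^2/2}\bigr)\xrightarrow{\PP}0 .
\]
Thus the random probability measure
\[
\mu_n:=\frac1m\sum_{r\in\Rcal}\delta_{Y_r}+\Bigl(1-\frac{|\Rcal|}m\Bigr)N(0,1)
\]
has a characteristic function $\widehat\mu_n$ with
$\EE|\widehat\mu_n(t)-e^{-t^2/2}|\to0$ for every $t$.

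Fix $\sigma>0$. By Fourier inversion, the densities of $\mu_n*N(0,\sigma^2)$ and
$N(0,1+\sigma^2)$ differ everywhere by at most
\[
\frac1{2\pi}\int|\widehat\mu_n(t)-e^{-t^2/2}|\,e^{-\sigma^2t^2/2}\,dt .
\]
This tends to zero in mean by dominated convergence. By Scheff\'e's argument,
the total variation distance between the two laws tends to zero in probability.
The added Gaussian variable exceeds $\sqrt\sigma$ in absolute value with
probability at most $\sigma$. Since $\Phi$ is uniformly continuous, letting
$\sigma\downarrow0$ gives $\sup_x|\mu_n((-\infty,x])-\Phi(x)|\to0$ in
probability. This is the assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
By the Cauchy--Schwarz inequality,
\[
\|Wx\|_2^2\le\sum_i\rho_i\sum_kW_{ik}x_k^2\le H\|x\|_2^2 .
\]

We use the matrix Bernstein inequality \citep[Theorem~6.1.1]{tropp2015}. If
$Y_t$ are independent centered $n\times n$ matrices with $\|Y_t\|\le R$, and if
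$\|\sum_t\EE Y_tY_t^\top\|$ and $\|\sum_t\EE Y_t^\top Y_t\|$ are at most
$\sigma^2$, then
\[
\EE\Bigl\|\sum_tY_t\Bigr\|\le\sqrt{2\sigma^2\log(2n)}+\tfrac13R\log(2n).
\]

Fix $0<u\le\sqrt H$ and put $s=\lceil C_0H\log n/u^2\rceil$. For each nonzero
row $i$, independently draw $k_{i1},\dots,k_{is}$ with probabilities
$W_{ik}/\rho_i$. The matrix
\[
W^\sharp:=\sum_{i:\,\rho_i>0}\sum_{a=1}^s\frac{\rho_i}s\,
\mathbf e_i\mathbf e_{k_{ia}}^\top
\]
has mean $W$. Its centered summands have norm at most $2\sqrt H/s$. Their two
variance matrices are bounded, in the semidefinite order, by the uncentered
second moments. These are diagonal, with entries $\rho_i^2/s$ and
$\sum_i\rho_iW_{ik}/s$, respectively. We may therefore take $\sigma^2=H/s$, and
$\EE\|W^\sharp-W\|\le u$ for a sufficiently large universal $C_0$.

Some realization of $W^\sharp$ is thus within $u$ of $W$. As $W$ varies, there
are at most $(n+1)^nn^{ns}$ possible realizations. Combining this count with the
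volumetric bound in dimension $n^2$ gives
\[
\log\mathcal C(\Wcal(H),u)\le
\min\Bigl\{\frac{CnH\log^2n}{u^2},\ n^2\log\frac{3\sqrt H}u\Bigr\}.
\]
Use the second bound for $u\le\sqrt{H/n}$ and the first for
$\sqrt{H/n}<u\le\sqrt H$. The two ranges contribute at most $C\sqrt{nH\log n}$
and $C\sqrt{nH}\log^2n$ to the entropy integral. Larger radii contribute zero.
\end{proof}

\section{Proofs of the distributional and inference results}

\subsection{The main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix any sequence of matrices $P$ satisfying Assumption~\ref{as:var}. For each of
the finitely many values of $A$, choose $(S,J_1,J_2)$ attaining
$\Delta_n^{(\star)}$ within $1/n$. Since $\Delta_n^{(\star)}\le1$, it suffices
to prove convergence in probability for this choice. We may assume
$1\le H_n\le n$ and $\eta_n^2\le1/8$. Constants may depend on $v$. Put
$\Rcal=\{(i,j)\in J_1\times J_2:i\ne j\}$.

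\emph{Step 1: rescaling.}
Let $W_{ik}=\sqrt{h_i}\,S_{ik}$ for admissible $i$, and let the other rows
vanish. Then $W\in\Wcal(H_n)$. The matrix $\Omega=W\circ W$ has entries at most
$\eta_n^2$, and its admissible rows have sums in $[1/2,1]$. Put
$\pi_{ij}=h_j/(h_i+h_j)$. For a symmetric matrix $B$, define $U_{ij}$ and
$q_{ij}(\Omega,B)$ as follows:
\[
\begin{array}{c|c|c}
\star&U_{ij}&q_{ij}(\Omega,B)\\ \hline
1&(WE)_{ij}&(\Omega B)_{ij}\\[2pt]
\sy&\sqrt{\pi_{ij}}\,(WE)_{ij}+\sqrt{\pi_{ji}}\,(WE)_{ji}
&\pi_{ij}(\Omega B)_{ij}+\pi_{ji}(\Omega B)_{ji}\\[2pt]
2&(WEW^\top)_{ij}&(\Omega B\Omega^\top)_{ij}
\end{array}
\]
On $\Rcal$, we have $T^{(\star)}_{ij}=U_{ij}/s_{ij}$, where
$s_{ij}^2=q_{ij}(\Omega,\Sigma)$. In each case $s_{ij}^2$ is a weighted sum of
entries of $\Sigma$. The total weight is in $[1/4,1]$, and at most $\eta_n^2$ of
it falls on the diagonal. Hence $v/8\le s_{ij}^2\le1/4$.

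\emph{Step 2: a short description of the denominators.}
Let $b=\lceil\log n\rceil$. Form a random matrix $\widetilde\Omega$ with
independent rows. Row $i$ is the average of $b$ independent vectors, each equal
to $\mathbf e_k$ with probability $\Omega_{ik}$ and to zero with the remaining
probability. For $i\ne j$, the variable $q_{ij}(\widetilde\Omega,\Sigma)$ has
mean $q_{ij}(\Omega,\Sigma)$. It depends on at most $2b$ draws, each of which can
change it by at most $1/b$. Its variance is at most $1/b$ by the Efron--Stein
inequality.

We can therefore fix, as a deterministic function of $S$, a realization
$\widetilde\Omega$ for which
$\tilde s_{ij}^2:=\max\{q_{ij}(\widetilde\Omega,\Sigma),v/8\}$ satisfies
\begin{equation}\label{eq:denom}
\frac1{n^2}\sum_{(i,j)\in\Rcal}(\tilde s_{ij}^2-s_{ij}^2)^2\le\frac1b .
\end{equation}
The list $\omega=(J_1,J_2,h_1,\dots,h_n,\widetilde\Omega)$ determines $\Rcal$,
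$\pi$, and $\tilde s$. It takes at most
$4^nn^n(n+1)^{nb}\le\exp(Cn\log^2n)$ values.

\emph{Step 3: complexity.}
Let $\eps=(E_{kl})_{k<l}$, so that $\|E\|_F=\sqrt2\|\eps\|_2$. Let
$L_{\omega,W}$ be the matrix, with $m=n^2$ rows, of the linear map
\[
\eps\longmapsto\bigl(\one\{(i,j)\in\Rcal\}\,U_{ij}/\tilde s_{ij}\bigr)_{i,j}.
\]
Let $\Lcal_n$ be the deterministic class of all such matrices arising from some
$(S,J_1,J_2)$. Their rows have norm at most $4/\sqrt v$, and their entries are at
most $C\eta_n$.

For fixed $\omega$, the same formulas define $L_{\omega,W}$ for every
$W\in\Wcal(H_n)$, with $L_{\omega,0}=0$. On this set,
\begin{align*}
\|WE-W'E\|_F&\le\|W-W'\|\,\|E\|_F,\\
\|WEW^\top-W'EW'^\top\|_F&\le2\sqrt{H_n}\,\|W-W'\|\,\|E\|_F .
\end{align*}
Thus $W\mapsto L_{\omega,W}$ is $Ca_n$-Lipschitz for the operator norms, where
$a_n=1$ in case (i) and $a_n=\sqrt{H_n}$ in case (ii). Cover its image
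separately for each $\omega$. Proposition~\ref{prop:entropy} gives
\[
\Gamma(\Lcal_n)\le Ca_n\Bigl\{\Gamma(\Wcal(H_n))+\sqrt{H_n}\sqrt{n\log^2n}\Bigr\}
\le Ca_n\sqrt{nH_n}\log^2n .
\]
In both cases this is $o(n)=o(\sqrt m)$.

\emph{Step 4: quadratic variation.}
Let $Q_{ij}$ be the sum of the squared contributions of the individual edges to
$U_{ij}$, and put $R=E\circ E-\Sigma$. We claim that
\begin{equation}\label{eq:qv2}
\frac1{n^2}\sum_{(i,j)\in\Rcal}|Q_{ij}-s_{ij}^2|\xrightarrow{\PP}0 .
\end{equation}

Because $W$ has zero diagonal, $(WE)_{ij}$ and $(WE)_{ji}$ use disjoint sets of
edges. In case (i), therefore, $Q_{ij}-s_{ij}^2=q_{ij}(\Omega,R)$. The symmetric
matrix $R$ has independent, centered, bounded entries above the diagonal, so
$\EE\|R\|\le C\sqrt n$ \citep[Corollary~4.4.8]{vershynin2018}. Since
$\|\Omega\|_F\le\eta_n\sqrt n$, we get $\EE\|\Omega R\|_F\le C\eta_nn$. The
Cauchy--Schwarz inequality gives \eqref{eq:qv2}.

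In case (ii), edge $\{k,l\}$ has coefficient $W_{ik}W_{jl}+W_{il}W_{jk}$.
Expanding its square shows that
\[
|Q_{ij}-s_{ij}^2|\le|(\Omega R\Omega^\top)_{ij}|+\{(WW^\top)_{ij}\}^2 .
\]
The last term has average at most $\|W\|^2\|W\|_F^2/n^2\le H_n/n$. For the other
term, put $g=\lfloor\eta_n^{-2}\rfloor$. Each row of $\Omega$ has entries at most
$1/g$ and sum at most one, so it is a convex combination of vectors $\one_J/g$
with $|J|\le g$. For two such sets, $\one_J^\top R\one_{J'}$ is a sum of at most
$g^2$ independent centered variables bounded by two. There are at most
$(n+1)^{2g}$ pairs of sets. The sub-Gaussian maximal inequality gives
\[
\EE\max_{i,j}|(\Omega R\Omega^\top)_{ij}|\le C\sqrt{\log n/g}\to0 ,
\]
which proves \eqref{eq:qv2}.

\emph{Step 5: conclusion.}
Equations \eqref{eq:denom} and \eqref{eq:qv2}, with $\tilde s_{ij}^2\ge v/8$,
imply \eqref{eq:qv}. Theorem~\ref{thm:abstract} now gives the required
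convergence with $U_{ij}/\tilde s_{ij}$ in place of $T^{(\star)}_{ij}$. For fixed
$\zeta\in(0,1/2)$, \eqref{eq:denom} shows that
$|\tilde s_{ij}/s_{ij}-1|\le\zeta$ for all but $o(n^2)$ pairs in $\Rcal$. Since
$\sup_x|\Phi(x/(1\pm\zeta))-\Phi(x)|\le C\zeta$, the convergence passes to
$T^{(\star)}_{ij}$. The sequence of matrices $P$ was arbitrary, so it is uniform
in $P$.

For an equivariant rule, condition on the latent positions and take $J_1=J_2$ to
be the set of admissible vertices. All ordered pairs have the same law, whence
\[
\sup_x|\PP(T^{(\star)}_{12}\le x)-\Phi(x)|
\le\frac n{n-1}\sup_P\EE\Delta_n^{(\star)}+2\,\PP(1\text{ is not admissible})
\to0 .\qedhere
\]
\end{proof}

\subsection{The one-sided bound and the counterexamples}

\begin{proof}[Proof of Theorem~\ref{thm:be}]
\emph{Upper bound.}
Condition on $P$ and fix $x$. For a deterministic set $\Ncal$ with
$\underline h\le|\Ncal|\le h$ and for $j\notin\Ncal$, put
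\[
g_{\Ncal,j}:=\one\Bigl\{\sum_{k\in\Ncal}E_{kj}\le
x\Bigl(\sum_{k\in\Ncal}\Sigma_{kj}\Bigr)^{1/2}\Bigr\}.
\]
Since $\EE|E_{kj}|^3\le\Sigma_{kj}$, the classical Berry--Esseen theorem gives
$|\EE g_{\Ncal,j}-\Phi(x)|\le C(v\underline h)^{-1/2}$. For fixed $\Ncal$, these
indicators use disjoint sets of edges and are independent. There are at most
$(en/h)^h$ choices of $\Ncal$. Hoeffding's lemma and the maximal inequality yield
\[
\EE\max_{\Ncal}\Bigl|\sum_{j\notin\Ncal}(g_{\Ncal,j}-\EE g_{\Ncal,j})\Bigr|
\le C\sqrt{nh\log(en/h)} .
\]
By equivariance, the unconditional probability $\PP(T^{(1)}_{12}\le x)$ is the
expectation of $(n-1)^{-1}\sum_{j\ne1}\one\{T^{(1)}_{1j}\le x\}$. Apply the
preceding bounds at $\Ncal=\Ncal_1$. The indices in $\Ncal_1\cup\{1\}$ contribute
an error of at most $(h+1)/(n-1)$, which is absorbed in \eqref{eq:be}.

\emph{Lower bound.}
Choose a uniformly random set $\Ucal$ of $\lceil n/2\rceil$ vertices. Put
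$n'=\lfloor n/2\rfloor$ and
\begin{equation}\label{eq:scores}
p_k:=\frac1{n'}\sum_{l\notin\Ucal}A_{kl},\qquad k\in\Ucal .
\end{equation}
Let $\Ncal_i$ contain the $h$ vertices of $\Ucal\setminus\{i\}$ with the largest
scores, with ties broken at random.

Set $\theta=c_1\sqrt{\log(n/h)/n}$. Stirling's formula gives the binomial bound
$\PP(p_k\ge1/2+\theta)\ge c\exp(-Cn\theta^2)$ for $\theta\le1/4$. For a
sufficiently small universal $c_1\le1/4$, this is at least $c\sqrt{h/n}$. Given
$\Ucal$, the scores are independent. If $c_0$ is small enough, a Chernoff bound
shows that at least $h+1$ scores are at least $1/2+\theta$, except with
probability $e^{-c\sqrt n}$.

Condition on $\Ucal$, the scores, and the tie-breaking, and suppose this event
occurs. If $2\in\Ucal$, then $T^{(1)}_{12}$ is symmetric, so it is nonnegative
with probability at least $1/2$. If $2\notin\Ucal$, the variables $A_{k2}$,
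$k\in\Ncal_1$, are independent $\operatorname{Bernoulli}(p_k)$. The conditional
probability that $T^{(1)}_{12}\ge0$ is then at least
\[
\PP\{\operatorname{Bin}(h,\tfrac12+\theta)\ge h/2\}\ge\tfrac12+c\theta\sqrt h .
\]
Indeed, the derivative of this tail probability in the success probability $p$
equals $h\,\PP\{\operatorname{Bin}(h-1,p)=\lceil h/2\rceil-1\}$. This is at least
$c\sqrt h$ for $0\le p-1/2\le1/(4\sqrt h)$, and $\theta\le1/(4\sqrt h)$. It
follows that
\[
\PP(T^{(1)}_{12}\ge0)-\tfrac12\ge c\theta\sqrt h-e^{-c\sqrt n}
\ge c'\sqrt{h\log(en/h)/n}.
\]

Finally, $T^{(1)}_{12}$ is a normalized sum of $h$ or $h-1$ signs. It has at most
two possible values in $(0,h^{-1/2})$, so some subinterval of length
$h^{-1/2}/3$ carries no mass. The Kolmogorov distance is therefore also at least
$ch^{-1/2}$. Averaging the two lower bounds finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
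(i) Independently of $A$, choose uniformly random disjoint sets
$\Ucal_1,\dots,\Ucal_K$ of size $h$ and independent uniform labels $g(i)\in[K]$.
Put $\Ncal_i=\{k\in\Ucal_{g(i)}:A_{ik}=1\}$, or use
$\Ucal_{g(i)}\setminus\{i\}$ if this set is empty. Each load is at most the size
of a label class, and these sizes are at most $2n/K$ with probability tending to
one.

With probability tending to one, vertices $1$ and $2$ lie outside all the sets
$\Ucal_g$. Moreover, $h_1/h$ and $h_2/h$ tend to $1/2$ in probability. Hence
\[
T^{(\sy)}_{12}=\frac2{\sqrt h}\Bigl\{\sum_{k\in\Ucal_{g(1)}}A_{1k}E_{2k}
+\sum_{k\in\Ucal_{g(2)}}A_{2k}E_{1k}\Bigr\}+o_\PP(1).
\]
Each summand is centered with variance $1/8$, and terms with different $k$ are
independent. The two terms with the same $k$ have covariance $1/16$. The limit
is therefore $N(0,1)$ when $g(1)\ne g(2)$ and $N(0,3/2)$ when $g(1)=g(2)$. The
latter event has probability $1/K$.

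(ii) Take $\Ucal$ and the scores from \eqref{eq:scores}. Order $\Ucal$ by score,
with random tie-breaking, and order its complement at random. Cut each list into
consecutive groups with sizes in $[h,2h]$. Let $\Ncal_i$ be the group of $i$ with
$i$ removed.

Call $k\in\Ucal$ high if $p_k\ge1/2+1/(2\sqrt{n'})$. The proportion of high
vertices in $\Ucal$ tends to $1-\Phi(1)$ in probability. All but at most $2h$ of
them lie in entirely high groups. By exchangeability, the probability that $1$
lies in such a group and $2\notin\Ucal$ tends to $\{1-\Phi(1)\}/4>1/32$.

On this event, condition on $\Ucal$, the scores, and the groups. The sums
$\sum_{l\in\Ncal_2}A_{kl}$, $k\in\Ncal_1$, are independent hypergeometric
variables with means $h_2p_k$ and variances at most $h_2/4$. Since
$V^{(2)}_{12}=1/(4h_1h_2)$, the statistic $T^{(2)}_{12}$ has conditional variance
at most one and conditional mean at least $\sqrt{h_1h_2/n'}\to\infty$.
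Chebyshev's inequality proves the claim.
\end{proof}

\subsection{Feasible normalization}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
By Theorem~\ref{thm:main} or Theorem~\ref{thm:be}, both $T^{(1)}_{12}$ and
$T^{(\star)}_{12}$ converge to $N(0,1)$. Since $h_1\to\infty$ in probability,
$\widehat P^{(1)}_{12}-\bar P^{(1)}_{12}=o_\PP(1)$. Therefore
\[
h_1\widehat V^{(1)}_{12}
=\bar P^{(1)}_{12}(1-\bar P^{(1)}_{12})+o_\PP(1)
=h_1V^{(1)}_{12}+\frac1{h_1}\sum_{k\in\Ncal_1}(P_{k2}-\bar P^{(1)}_{12})^2+o_\PP(1).
\]
When $h_1\ge2$, we have $h_1V^{(1)}_{12}\ge v/2$. Thus
$\widehat V^{(1)}_{12}/V^{(1)}_{12}\ge1-o_\PP(1)$, and the ratio tends to one in
probability under \eqref{eq:bias}. By equivariance the same holds for the pair
$(2,1)$, and hence for the symmetrized variances. This proves the first
assertion.

Under \eqref{eq:bias}, the standardized biases at $(1,2)$ and $(2,1)$ are
$o_\PP(1)$. The sum of their absolute values bounds the standardized bias of the
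symmetrized estimator. Slutsky's theorem gives \eqref{eq:wald}.
\end{proof}

\section{Proofs for localization and bias control}

\begin{proof}[Proof of Proposition~\ref{prop:ae}]
By symmetry, each profile is continuous on $I$, so profiles that agree in $L^2$
agree everywhere on $I$. Taking $w=u$ and $w=u'$ in the definition of $D_2$ gives
the population form of the inequality underlying \citet{zhang2017}:
\begin{equation}\label{eq:l2}
\|f_u-f_{u'}\|_{L^2}^2\le2D_2(u,u'),\qquad u,u'\in I .
\end{equation}
Suppose $u$ lies in a constant block. The left side of \eqref{eq:ae1} vanishes
for $u'$ in that block. For other $u'$, \eqref{eq:l2} bounds $D_2(u,u')$ away
from zero. This proves \eqref{eq:ae1} on constant blocks.

Let $\mathcal X$ be the disjoint union of the closures of the blocks. It is
compact, and $u\mapsto f_u$ extends to a Lipschitz map on each component. Choose
a dense sequence $(w_a)$ in $I$ and put $\phi_a(u)=G(u,w_a)$. Any derivative of
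$u\mapsto f_u$ lies in the closed linear span of the profiles $f_{w_a}$.
Consequently, wherever this derivative is nonzero, $\phi_a'(u)\ne0$ for some $a$.

Let $B_a\subseteq\mathcal X$ consist of the endpoints and the points at which
$\phi_a'$ is zero or does not exist. The area formula for Lipschitz functions
states that, for measurable $B\subseteq\mathcal X$,
\[
\int_B|\phi_a'(u)|\,du=\int_\R\#\{u\in B:\phi_a(u)=y\}\,dy .
\]
Taking $B=B_a$ shows that $\phi_a(B_a)$ is contained in a Borel null set $Y_a$.
Taking $B=\phi_a^{-1}(Y_a)$ shows that $\phi_a'=0$ almost everywhere on that
preimage. Hence, for almost every $u$ in a varying block, there is an index $a$
with $\phi_a(u)\notin\phi_a(B_a)$.

Fix such $u$ and $a$, and let $Z=\{z\in\mathcal X:D_2(u,z)=0\}$. Each $z\in Z$
has $\phi_a(z)=\phi_a(u)$, so it is an interior point with $\phi_a'(z)\ne0$. For
$u'$ in a small open interval around $z$,
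\[
D_2(u,u')\ge|\phi_a(u')-\phi_a(z)|\ge\tfrac12|\phi_a'(z)|\,|u'-z| .
\]
The points of the compact set $Z$ are thus isolated, and $Z$ is finite. By
\eqref{eq:l2}, $f_z=f_u$ on $I$, so on the same interval
$\sup_{x\in I}|f(u',x)-f(u,x)|\le\Lambda|u'-z|$. Outside these finitely many
intervals, the continuous function $D_2(u,\cdot)$ has a positive minimum. These
bounds prove \eqref{eq:ae1} and \eqref{eq:ae2}. The smallest valid $C_u$ is a
supremum over countably many $u'$ and $r$, so it is measurable in $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zlz}]
Put $r_n=\sqrt{\log n/n}$ and $b_n=\bar h_n/n+r_n=o(n^{-1/3})$. We begin with the
two-hop localization argument of \citet{zhang2017} and \citet{aalipur2026}.

For $i\ne l$, conditional on $(\xi_i,\xi_l)$, the variable $nM_{il}$ is binomial
with parameters $n-2$ and $G(\xi_i,\xi_l)$. By Hoeffding's inequality and the
Dvoretzky--Kiefer--Wolfowitz inequality, with probability tending to one,
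\[
\max_{i\ne l}|M_{il}-G(\xi_i,\xi_l)|\le3r_n,
\]
and every subinterval of $[0,1]$ of length $t$ contains at least $n(t-2r_n)$
latent positions. Work on this event, with $n$ large.

Every subinterval of length $3r_n$ contains at least three positions. Since
$G(u,\cdot)-G(u',\cdot)$ is $\Lambda$-Lipschitz on each block,
\[
\max_{i\ne k}|d(i,k)-D_2(\xi_i,\xi_k)|\le Cr_n .
\]
Each $\xi_i$ lies in a subinterval of its block of length $3b_n$, and this
subinterval contains at least $\bar h_n$ other positions. Within a block,
$D_2(u,u')\le\Lambda|u-u'|$. Hence $d_{i,(\bar h_n)}\le Cb_n$, and
\begin{equation}\label{eq:loc}
D_2(\xi_i,\xi_k)\le C_1b_n\qquad\text{for all }i\text{ and all }k\in\Ncal_i .
\end{equation}

In case (i), let $\mathcal B=\{i:D_2(\xi_1,\xi_i)\le2C_1b_n\}$. By
\eqref{eq:ae2},
\[
\EE\bigl[|\mathcal B|\mid\xi_1\bigr]\le1+2C_1C_{\xi_1}nb_n .
\]
The variable $C_{\xi_1}$ is almost surely finite and does not depend on $n$, so
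$|\mathcal B|=O_\PP(nb_n)$. By \eqref{eq:loc} and the triangle inequality,
$\mathcal B$ contains $\Ncal_1$ and every $i$ whose neighborhood meets $\Ncal_1$.
Thus $h_1$ and $\max_{k\in\Ncal_1}\ell_k$ are $O_\PP(nb_n)$. Vertex $1$ is
therefore $(n^{3/4},\underline h_n^{-1/2})$-admissible with probability tending
to one.

In case (ii), $h_1\le\bar h_n\le nb_n$ by assumption, and the size alternative in
Corollary~\ref{cor:ci} applies when $\star=1$. Under the additional load
condition, vertex $1$ is
$(\max\{H_n,\bar h_n\},\underline h_n^{-1/2})$-admissible with probability
tending to one.

In both cases, equivariance and bounded convergence give
$\PP(2\in\Ncal_1)=\EE h_1/(n-1)\to0$. When $2\notin\Ncal_1$, \eqref{eq:ae1} and
\eqref{eq:loc} imply
\[
\max_{k\in\Ncal_1}|P_{k2}-P_{12}|\le C_1C_{\xi_1}b_n .
\]
Since $\sqrt{h_1}\,b_n=O_\PP\{(nb_n^3)^{1/2}\}=o_\PP(1)$, condition
\eqref{eq:bias} holds. Corollary~\ref{cor:ci} completes the proof.
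\end{proof}

\end{document}
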